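\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\soft}{\mathsf{S}}
\newcommand{\Query}{\mathsf{Query}}

\begin{document}
\title{Adaptive Gradient Sparsification for Nearly Dimension-Free Wireless Federated Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient sparsification is often used in federated learning (FL) with differential privacy (DP) to save bandwidth and to limit the injected noise. However, the known convergence bounds for general non-convex losses still grow polynomially with the model dimension. In this paper, we remove this growth without assuming any sparsity or low-rank structure. Specifically, we let the server select the retained coordinates by a sequence of threshold tests, whose privacy cost is charged to the decrease of the loss. For $U$ clients with $m$ records each, privacy level $\epsilon$ and gradients with a bounded moment of order $\kappa\in[2,\infty]$, we prove that the final gradient has $\ell_r$ norm $\widetilde O((\sqrt U m\epsilon)^{-(1-2/r)})$, where $r=4-2/\kappa$ and the dimension enters only through a logarithm. Neither data divergence nor sparsification leaves an error floor, and the number of uploaded values is bounded independently of the dimension. Up to logarithmic factors, the same run attains the best known Euclidean bounds under these assumptions, with the dimension replaced by the number of significant coordinates of the final gradient. Finally, we show that the $\ell_r$ rate is optimal up to logarithmic factors among all interactive private protocols.
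\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL) over a wireless network, clients keep their records and send only training messages to a server. The model dimension $d$ is costly in two ways. Long messages must pass through a few narrow channels, and differential privacy (DP) requires noise in every transmitted coordinate~\cite{Abadi}. Gradient sparsification is a natural candidate for reducing both costs.

Several works have analyzed private FL under such resource limits. The work in~\cite{Wei}, which is our starting point, proposed DP-SparFL, in which each client masks its gradients at random before clipping and perturbing them. Its main theorem bounds the squared gradient norm by a vanishing term and three non-vanishing terms, which come from data divergence, sparsification and DP noise. The last one is proportional to $d$. More recently, the work in~\cite{Chen26} included clipping in the analysis of private wireless FL, and the work in~\cite{Xu26} treated client selection with unequal privacy levels.

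Sharper rates are known in private optimization. For $U$ clients with $m$ records each and privacy level $\epsilon$, write $\varphi=\sqrt d/(\sqrt U m\epsilon)$, with $U=1$ for a trusted curator, and omit logarithms and problem constants. Noisy gradient descent reaches Euclidean gradient norm $\varphi^{1/2}$ for bounded gradients~\cite{Wang17}. The work in~\cite{Das} obtained $\varphi^{(\kappa-1)/(2\kappa-1)}$ under a moment bound of order $\kappa$. SoteriaFL~\cite{Soteria} has no divergence floor, and reaches $(\varphi/\sqrt s)^{1/2}$ when a fraction $s$ of the coordinates is sent. If the loss of every single record is smooth, variance reduction gives $\varphi^{2/3}$~\cite{Arora,Lowy23,Murata}, and a trusted curator can do better in low dimension~\cite{Lowy24}. All these bounds are trivial once $d\ge Um^2\epsilon^2$.

Nearly dimension-free non-convex bounds have relied on additional structure. The work in~\cite{Song} assumed a generalized linear model, and the work in~\cite{Zhou} used a gradient subspace learned from public data. The work in~\cite{Bassily} considered polyhedral constraints in the $\ell_1$ geometry, and the work in~\cite{Ghazi} required every record to have a sparse or $\ell_1$-bounded gradient. To our knowledge, no such bound was available for general unconstrained smooth losses with Euclidean moment bounds.

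We obtain one with a scheme called differentially private FL with thresholding (DP-ThresFL). A dimension-free bound is impossible in the Euclidean norm. We show that it is possible in the $\ell_3$ norm under the second-moment condition of~\cite{Wei}, and in the $\ell_4$ norm for bounded gradients. These bounds are strong enough to imply the rates $\varphi^{1/3}$ and $\varphi^{1/2}$ above by H\"older's inequality. We make three contributions.
\begin{itemize}
\item We design a sparsification rule in which the mask, the clipping threshold and the privacy budget are adapted together. Each step lowers the loss by enough to pay for the privacy spent on finding it.
\item We prove a high-probability convergence bound in which $d$ appears only in a logarithm and the divergence and sparsification floors are absent. It accounts for clipping and for unequal privacy levels. It also bounds the Euclidean norm of the $k$ largest gradient coordinates by the rate of~\cite{Wang17,Das} for a $k$-dimensional model, simultaneously for all $k$. For smooth per-record losses, a variant does the same with the rate $\varphi^{2/3}$ for any prescribed $k$.
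\item We prove lower bounds on accuracy and on uplink traffic that apply to all interactive protocols and match our guarantees up to logarithms in the regimes specified in Section~\ref{sec:opt}. We also show that DP-SparFL itself stalls in high dimension, so a sharper analysis of that algorithm would not suffice.
\end{itemize}

Section~\ref{sec:pre} fixes notation and recalls the bound of~\cite{Wei}. Section~\ref{sec:sys} describes the uplink, and Section~\ref{sec:alg} presents the algorithm. The results are stated in Section~\ref{sec:ana}, and Section~\ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
This section reviews the learning problem, the privacy notion and the two kinds of sparsification that we compare.

\subsection{Federated Learning}
Client $i\in\{1,\dots,U\}$ holds a dataset $\mathcal D_i$ of public size $m_i$. For a loss $f(w;x)$ that is differentiable in $w\in\R^d$, let
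\begin{equation}
F_i(w)=\frac1{m_i}\sum_{x\in\mathcal D_i}f(w;x),\qquad F(w)=\sum_{i=1}^Up_iF_i(w),\qquad p_i=\frac{m_i}{\sum_{i'}m_{i'}}.
\end{equation}
Starting from a public model $w^0$, the server seeks $\widehat w$ with small $\nabla F(\widehat w)$. We write $\|g\|_r$ for the $\ell_r$ norm, and $\|g\|_{[k]}$ for the Euclidean norm of the $k$ coordinates of $g$ that are largest in absolute value. Thus $\|g\|_{[d]}=\|g\|_2$. The notation $\widetilde O$ hides logarithmic factors, including $\log d$.

\subsection{Differential Privacy}
A protocol consists of finitely many messages. The transcript so far determines the next sender, who uses that transcript, its own data and its own randomness. Public randomness and the server's randomness belong to the transcript, and $\widehat w$ is a function of the transcript. As in~\cite{Wei}, the server follows the protocol but may inspect everything it receives.

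\begin{definition}
A protocol is \emph{private} with levels $(\epsilon_i,\delta)$ if, for every $i$ and every two inputs that differ by replacing one record of $\mathcal D_i$, the transcript laws satisfy $P(\mathcal E)\le e^{\epsilon_i}P'(\mathcal E)+\delta$ for all events $\mathcal E$.
\end{definition}

We use the following conversion from R\'enyi DP~\cite[Proposition~3]{Mironov}. If $\alpha>1$, $0<\delta<1$ and $\E_{P'}(dP/dP')^\alpha\le e^{(\alpha-1)\epsilon'}$, then $P(\mathcal E)\le e^{\epsilon}P'(\mathcal E)+\delta$ for all $\mathcal E$, with $\epsilon=\epsilon'+\ln(1/\delta)/(\alpha-1)$.

\subsection{Gradient Sparsification}\label{sec:spars}
In round $t$ of DP-SparFL, each selected client draws a mask with independent Bernoulli$(s_i^t)$ entries and takes $\tau$ local steps with learning rate $\eta$. In each step it masks the gradients of $n_b$ records, clips them to norm $\sqrt{s_i^t}\,C$ and averages them. It then adds Gaussian noise of variance $\widehat\sigma^2s_i^tC^2/n_b^2$ to each retained coordinate. The server combines the updates of the selected set $\mathcal S^t$ with weights $p_i^t$. For $L$-smooth local losses, gradient second moments at most $G^2$ and $\eta L\tau<1$, the bound stated in~\cite[Theorem~1]{Wei} is
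\begin{equation}\label{eq:old}
\begin{aligned}
\frac1T\sum_{t<T}\E\|\nabla F(w^t)\|_2^2\le{}&\frac{2(F(w^0)-F(w^T))}{\eta\tau T}+3\varepsilon\\
&+\frac{3G^2}{T}\sum_{t<T}\sum_{i\in\mathcal S^t}p_i^t(1-s_i^t)+\eta\tau^2\Theta(1+3\eta L\tau).
\end{aligned}
\end{equation}
Here $\varepsilon$ is an average of assumed bounds $\varepsilon_i\ge\|\nabla F_i-\nabla F\|_2^2$, and $\Theta$ bounds the expected squared norm of the noise vector. The derivation treats clipping as inactive.

Our masks come from soft thresholding, $\soft_\lambda(g)_l=\operatorname{sign}(g_l)\max\{|g_l|-\lambda,0\}$. Inspecting each coordinate gives
\begin{equation}\label{eq:soft}
\|\soft_\lambda(g)\|_2=\min_{\|\xi\|_\infty\le\lambda}\|g-\xi\|_2,\qquad \|g\|_{[k]}\le\|\soft_\lambda(g)\|_2+\sqrt k\,\lambda.
\end{equation}

\section{System Model}\label{sec:sys}
We now specify the channel resources and the messages that clients send.

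\subsection{Communication Model}
In each round the server broadcasts to the clients and assigns $N$ uplink channels to distinct clients. The scheduler of~\cite{Wei} keeps every sparsification rate above a level $s^{\rm th}$. Accordingly, we let a scheduled client send $W=\lfloor s^{\rm th}d\rfloor\ge1$ numbers per round. We count rounds and uplink traffic, but not downlink traffic. Each client shares public randomness with the server.

\subsection{Private Sparsified Uploads}
For $\epsilon_i>0$ and $0<\delta<1$, define
\begin{equation}\label{eq:nu}
\rho_i=\frac{\epsilon_i^2}{2\epsilon_i+4\ln(1/\delta)},\qquad M_i=m_i^2\rho_i+2\ln\frac1\delta,\qquad \nu^2=6\sum_{i=1}^U\frac{p_i^2}{m_i^2\rho_i},
\end{equation}
and let $M=\max_iM_i$. If $m_i=m$ and $\epsilon_i=\epsilon\le\ln(1/\delta)$ for all $i$, then $\nu^2\le36\ln(1/\delta)/(Um^2\epsilon^2)$.

In $\Query(\phi,C,\theta)$, the server announces a map $\phi$ from records to $\R^d$, a clipping threshold $C$ and a budget share $\theta\in(0,1]$. Three steps follow, with fresh randomness that is independent across clients.
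\begin{itemize}
\item[1)] \textbf{Clipping.} Client $i$ computes $g_i=m_i^{-1}\sum_{x\in\mathcal D_i}\phi(x)/\max\{1,\|\phi(x)\|_2/C\}$.
\item[2)] \textbf{Choosing the measurements.} Let $b_i=\min\{d,\lceil\theta M_i\rceil\}$. If $b_i<d$, public vectors $z_{i,1},\dots,z_{i,b_i}$ are drawn independently and uniformly from $\{\pm1\}^d$. If $b_i=d$, they are $\sqrt d$ times the standard basis vectors.
\item[3)] \textbf{Perturbing and rounding.} Let $\sigma_i^2=4b_iC^2/(\theta m_i^2\rho_i)$. For $a\le b_i$, the client adds an independent standard Gaussian to $\langle z_{i,a},g_i\rangle/\sigma_i$. It rounds the result up or down at random without bias, and uploads the integer $Y_{i,a}$.
\end{itemize}
The answer to the query is
\begin{equation}\label{eq:agg}
\widehat g=\sum_{i=1}^Up_i\frac{\sigma_i}{b_i}\sum_{a=1}^{b_i}Y_{i,a}z_{i,a}.
\end{equation}
Recovering large gradient coordinates from linear sketches is the idea behind FetchSGD~\cite{Fetch}. Matching the sketch size to the privacy noise was used for mean estimation in~\cite{Chen22,Ghazi}.

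\begin{lemma}\label{lem:query}
Suppose that, in every run, the server issues at most $K$ adaptively chosen queries whose shares sum to at most $1$. Then the following hold.
\begin{enumerate}
\item The protocol is private with levels $(\epsilon_i,\delta)$.
\item Given the past, every coordinate of $\xi=\widehat g-\sum_ip_ig_i$ satisfies $\E e^{u\xi_l}\le\exp(u^2C^2\nu^2/(2\theta))$ for all $u\in\R$.
\item Client $i$ uploads at most $\min\{Kd,K+M_i\}$ integers in total, and the number of rounds is at most
\begin{equation}\label{eq:rounds}
\lceil U/N\rceil\min\{K\lceil d/W\rceil,\ K+M/W\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:query}.
\end{proof}

The uploaded integers are short, because $|\langle z_{i,a},g_i\rangle|/\sigma_i\le\sqrt{dM_i}$. By the Gaussian tail bound, with probability $1-\beta$ they all fit into words of $O(\log(2dU(K+M)/\beta))$ bits. Truncating to this word length preserves privacy and adds at most $\beta$ to the failure probabilities below.

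\section{Thresholding empowered Differentially Private FL}\label{sec:alg}
We first describe a test that either finds a descent step or bounds the gradient. We then combine such tests at several levels.

\subsection{Adaptive Masks and Clipping Thresholds}
Our conditions on the loss are the following. The server knows $L,\Delta,G>0$ and $\kappa$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $\nabla F$ is $L$-Lipschitz in the Euclidean norm, and $F(w^0)-\inf F\le\Delta$.
\item For some $\kappa\in[2,\infty]$ and all $i$ and $w$, $\big(m_i^{-1}\sum_{x\in\mathcal D_i}\|\nabla f(w;x)\|_2^\kappa\big)^{1/\kappa}\le G$. For $\kappa=\infty$, the left side is the maximum over $x\in\mathcal D_i$.
\end{enumerate}
\end{assumption}

For $\kappa=2$, the second condition is the stochastic gradient bound of~\cite{Wei}, with the expectation taken over a random record. We do not assume bounded divergence or smoothness of individual records. Put
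\begin{equation}
\kappa'=\frac{\kappa}{\kappa-1},\qquad r=4-\frac2\kappa,\qquad C(h)=h\,(G/h)^{\kappa'},
\end{equation}
with $\kappa'=1$ and $r=4$ when $\kappa=\infty$. Note that $\kappa'(r-2)=2$. For finite $\kappa$, clipping at $C$ moves a vector of norm $u$ by $\max\{u-C,0\}\le u^\kappa/C^{\kappa-1}$. Hence, for $\phi=\nabla f(w;\cdot)$ and $C=C(h)$,
\begin{equation}\label{eq:bias}
\|g_i-\nabla F_i(w)\|_2\le h.
\end{equation}
For $\kappa=\infty$ we have $C(h)=G$, and the left side is zero.

\begin{lemma}\label{lem:test}
Let $\nabla F$ be $L$-Lipschitz, let $\widehat g=\nabla F(w)+e+\xi$ with $\|e\|_2\le2h$ and $\|\xi\|_\infty\le\lambda$, and let $v=\soft_\lambda(\widehat g)$.
\begin{enumerate}
\item If $\|v\|_2\ge4h$, then $F\big(w-\frac{2h}{L}\frac{v}{\|v\|_2}\big)\le F(w)-\frac{2h^2}{L}$.
\item If $\|v\|_2<4h$, then $\|\soft_{2\lambda}(\nabla F(w))\|_2\le6h$.
\end{enumerate}
\end{lemma}
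\begin{proof}
The proof is given in Appendix~\ref{app:test}.
\end{proof}

\textbf{Lemma~\ref{lem:test}} uses only the largest coordinate of the noise. The Euclidean norm of the noise, which produces $\Theta$ in~\eqref{eq:old}, plays no role.

\subsection{DP-ThresFL Algorithm}
Choose an integer $J\ge1$ and a failure probability $\beta\in(0,1)$. Let $K=4^J$ and $\Lambda=\ln(2dK/\beta)$. For $j=0,\dots,J$, set
\begin{equation}\label{eq:levels}
h_j=2^{-j}\sqrt{L\Delta},\qquad \theta_j=\tfrac12\,4^{-j},\qquad \lambda_j=C(h_j)\,\nu\sqrt{2\Lambda/\theta_j}.
\end{equation}

\begin{algorithm}[h]
\caption{DP-ThresFL}\label{alg}
\textbf{Initialization:} $w\leftarrow w^0$, $j\leftarrow J$\;
\While{$j\ge0$}{
Leave the loop if one more query of share $\theta_j$ would exceed $K$ queries or a total share of $1$\;
$\widehat g\leftarrow\Query(\nabla f(w;\cdot),C(h_j),\theta_j)$ and $v\leftarrow\soft_{\lambda_j}(\widehat g)$\;
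\eIf{$\|v\|_2\ge4h_j$}{$w\leftarrow w-\frac{2h_j}{L}\frac v{\|v\|_2}$ and $j\leftarrow J$\;}{$j\leftarrow j-1$\;}
}
\KwOut{$\widehat w=w$}
\end{algorithm}

\textbf{Algorithm~\ref{alg}} first looks for a few large coordinates, which takes little privacy and few measurements. If it finds too little, it quadruples the share and looks for a larger total mass in smaller coordinates. A step at level $j$ lowers the loss by at least $4\Delta\theta_j$, so the bound $\Delta$ on the total decrease also bounds the total share.

Soft thresholding of noisy vectors is classical~\cite{DJ}, and raising the privacy budget when a noisy gradient gives no descent was proposed in~\cite{Lee}. What we add is the coupling~\eqref{eq:levels}. It forces the algorithm to reach, within its budget, one model at which the tests of all levels fail.

\section{Performance Analysis}\label{sec:ana}
We state the convergence bound, extend it to smooth per-record losses, and then examine its optimality.

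\subsection{Convergence Analysis}
The DP term of our bound is
\begin{equation}\label{eq:Xi}
\Xi=G^{2/r}\big(16L\Delta\nu^2\Lambda\big)^{\frac12-\frac1r}.
\end{equation}

\begin{theorem}\label{thm:main}
DP-ThresFL is private with levels $(\epsilon_i,\delta)$ on all inputs. Client $i$ uploads at most $K+M_i$ integers, and the number of rounds is at most~\eqref{eq:rounds}. Under \textbf{Assumption~\ref{ass}}, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\|\nabla F(\widehat w)\|_r\le6\sqrt{\frac{L\Delta}{K}}+14\,J^{1/r}\,\Xi,
\end{equation}
and, simultaneously for all $k\in\{1,\dots,d\}$,
\begin{equation}\label{eq:topk}
\|\nabla F(\widehat w)\|_{[k]}\le6\sqrt{\frac{L\Delta}{K}}+13\,k^{\frac12-\frac1r}\,\Xi.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

To compare with~\eqref{eq:old}, let $m_i=m$ and $\epsilon_i=\epsilon\le\ln(1/\delta)$, and suppose that $T\ge2\lceil U/N\rceil(4+M/W)$ rounds are available. Take for $K$ the largest power of $4$ not exceeding $T/(2\lceil U/N\rceil)$. Then~\eqref{eq:main} gives
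\begin{align}
\|\nabla F(\widehat w)\|_3^2&=\widetilde O\Big(\frac{L\Delta\lceil U/N\rceil}{T}+\Big(\frac{G^4L\Delta}{Um^2\epsilon^2}\Big)^{1/3}\Big)&&\text{for }\kappa=2,\\
\|\nabla F(\widehat w)\|_4^2&=\widetilde O\Big(\frac{L\Delta\lceil U/N\rceil}{T}+\frac{G\sqrt{L\Delta}}{\sqrt U m\epsilon}\Big)&&\text{for }\kappa=\infty.
\end{align}
We draw three conclusions.
\begin{itemize}
\item The divergence and sparsification floors have disappeared. The sparsification rate does not enter $\Xi$, whereas it does enter the DP term of~\cite{Soteria}. It costs at most $\lceil U/N\rceil M/W$ additional rounds.
\item Taking $k=d$ in~\eqref{eq:topk} gives the Euclidean rate $\varphi^{1-2/r}=\varphi^{(\kappa-1)/(2\kappa-1)}$ of~\cite{Wang17,Das}, up to logarithms. The converse implication fails: that Euclidean rate yields~\eqref{eq:main} only with a loss of $d^{1/6}$ for $\kappa=2$, and of $d^{1/4}$ for $\kappa=\infty$.
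\item Let $\widehat k$ be the least $k\ge1$ with $\|\nabla F(\widehat w)\|_{[k]}\ge\frac12\|\nabla F(\widehat w)\|_2$. Since~\eqref{eq:topk} holds for all $k$ on one event,
\begin{equation}
\|\nabla F(\widehat w)\|_2\le12\sqrt{L\Delta/K}+26\,\widehat k^{\frac12-\frac1r}\,\Xi.
\end{equation}
Thus $\widehat k$ replaces $d$ in the Euclidean rate. The algorithm need not know $\widehat k$, and the gradients of individual records and at earlier models may be dense. When $\widehat k$ is of order $d$, we claim no improvement of the Euclidean rate.
\end{itemize}

\begin{remark}
The factor $\lceil U/N\rceil$ comes from polling every client. One may replace $p_i$ in~\eqref{eq:nu} and~\eqref{eq:agg} by other probability weights $q_i$, and poll only the clients with $q_i>0$. Clipping uses only half of the bias allowed in \textbf{Lemma~\ref{lem:test}}. Hence \textbf{Theorem~\ref{thm:main}} keeps its proof whenever $\sup_w\|\sum_iq_i\nabla F_i(w)-\nabla F(w)\|_2^2\le L\Delta/K$. Under the divergence assumption of~\cite{Wei}, this supremum is at most $\sum_iq_i\varepsilon_i$. Polling $N$ fixed clients therefore removes the factor $\lceil U/N\rceil$ and brings back a divergence floor.
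\end{remark}

\subsection{Variance Reduction for Smooth Per-Record Losses}
If every $f(\cdot;x)$ is smooth, our test can be combined with the SPIDER estimator~\cite{Fang}, whose private versions are due to~\cite{Arora,Lowy23,Murata}. Fix $0<h\le\sqrt{L\Delta}$. In this subsection, let
\[
K=\lceil L\Delta/h^2\rceil,\quad C=C(h),\quad P=\min\{K,\lceil C/h\rceil\},\quad \lambda=\nu\sqrt{8\Lambda(C^2+3KCh)},
\]
again with $\Lambda=\ln(2dK/\beta)$. For $t=0,\dots,K-1$, the server computes
\begin{equation}\label{eq:spider}
\widehat g^t=\begin{cases}
\Query\big(\nabla f(w^t;\cdot),\,C,\,\frac P{4K}\big),&\text{if $P$ divides $t$},\\[1mm]
\widehat g^{t-1}+\Query\big(\nabla f(w^t;\cdot)-\nabla f(w^{t-1};\cdot),\,2h,\,\frac1{2K}\big),&\text{otherwise},
\end{cases}
\end{equation}
and $v=\soft_\lambda(\widehat g^t)$. If $\|v\|_2<4h$, it stops and returns $w^t$. Otherwise it sets $w^{t+1}=w^t-2hv/(L\|v\|_2)$. If it never stops, it returns $w^K$.

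\begin{theorem}\label{thm:vr}
This variant has the privacy and communication guarantees of \textbf{Lemma~\ref{lem:query}}. If \textbf{Assumption~\ref{ass}} holds and every $\nabla f(\cdot;x)$ is $L$-Lipschitz, then with probability at least $1-\beta$ its output satisfies $\|\nabla F(\widehat w)\|_{[k]}\le6h+2\sqrt k\lambda$ for all $k$. In particular, for $\kappa=\infty$, a prescribed $k$ and $h=\min\{\sqrt{L\Delta},(GL\Delta k\nu^2)^{1/3}\}$,
\begin{equation}\label{eq:vr}
\|\nabla F(\widehat w)\|_{[k]}=O\Big(\sqrt\Lambda\,\big[(GL\Delta k\nu^2)^{1/3}+G\nu\sqrt k\,\big]\Big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:vr}.
\end{proof}

For $k=d$, \eqref{eq:vr} is the uncompressed rate $\varphi^{2/3}$ of~\cite{Lowy23}, up to logarithms. For smaller $k$, it is the same rate with $k$ in place of $d$.

\subsection{Optimality Analysis}\label{sec:opt}
We first check that the gain does not come from the choice of norm alone. The next result also covers unsparsified private federated averaging, which is the case $s^{\rm th}=1$.

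\begin{proposition}\label{prop}
Run DP-SparFL from $w^0=0$ with any $\eta,C,\widehat\sigma>0$. Let the schedule be independent of the masks and the noise, select at most $N$ clients per round, and use rates in $[s^{\rm th},1]$. Suppose that
\begin{equation}\label{eq:larged}
(d-1)s^{\rm th}\ge\max\{200,\ 32N\tau Tn_b^2/\widehat\sigma^2\}.
\end{equation}
There is a loss, depending only on $d$ and identical for all records, that satisfies \textbf{Assumption~\ref{ass}} with $(L,\Delta,G,\kappa)=(3,\frac32,\sqrt2,\infty)$ and for which $\Pr[\|\nabla F(w^t)\|_\infty\ge1]\ge0.9$ for each $t\le T$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:prop}.
\end{proof}

We now turn to arbitrary protocols, with no limit on local computation or interaction. A protocol \emph{uses $Q$ uplink bits} if, for each value of the public and server randomness, its transcript takes at most $2^Q$ values.

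\begin{theorem}\label{thm:lower}
Let $m_i=m$ for all $i$, and let $\Gamma=\frac12\min\{G,\sqrt{L\Delta}\}$. There are absolute constants $c,c_1>0$ such that, in each case below, some loss that is convex and $L$-smooth for every record has the following property. For every protocol of the stated kind, there is an input satisfying \textbf{Assumption~\ref{ass}} on which the stated inequality holds with probability at least $1/16$.
\begin{enumerate}
\item Let $\epsilon\le1$, $\delta\le10^{-5}/(Um^2)$, $m\epsilon\ge(G/(2\Gamma))^{\kappa'}$ and $d\ge c_1Um^2\epsilon^2$. For protocols that are private with levels $(\epsilon,\delta)$,
\begin{equation}\label{eq:lower}
\|\nabla F(\widehat w)\|_r\ge c\,G^{2/r}\Big(\frac{\Gamma^2}{Um^2\epsilon^2}\Big)^{\frac12-\frac1r}.
\end{equation}
\item Let $Q\ge1$ be an integer and $d\ge6Q$. For protocols that use $Q$ uplink bits, private or not, $\|\nabla F(\widehat w)\|_r\ge c\,\Gamma\,Q^{\frac1r-\frac12}$.
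\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

When $L\Delta=O(G^2)$, the bound~\eqref{eq:lower} matches~\eqref{eq:Xi} in all of $G,L,\Delta,U,m,\epsilon$, up to logarithms. In particular, neither convexity nor per-record smoothness can improve the dimension-free $\ell_r$ rate. The proof also gives $\|\nabla F(\widehat w)\|_2\ge\Gamma/8$, which rules out a dimension-free Euclidean bound.

If moreover $L\Delta$ is of order $G^2$ and $U\le m^2\epsilon^2$, then $K=O(\sqrt Um\epsilon)$ queries reach this accuracy, and all clients together send $\widetilde O(Um^2\epsilon^2)$ bits. By the second part of \textbf{Theorem~\ref{thm:lower}}, that amount is necessary up to logarithms.

\section{Conclusions}\label{sec:con}
We have shown that adaptively chosen masks remove the divergence floor, the sparsification floor and the polynomial dependence on the dimension from the convergence bound of private wireless FL, with stationarity measured in $\ell_{4-2/\kappa}$. The resulting DP term is optimal up to logarithms when $L\Delta=O(G^2)$. We have not determined the optimal dependence on $L\Delta/G^2$ when this ratio is large, nor whether~\eqref{eq:topk} is tight for every $k$. Our study is theoretical. The algorithm uses full local gradients and known problem constants, and its practical performance remains to be tested.

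\appendix
\subsection{Properties of the Uploads}\label{app:query}
For $z$ uniform on $\{\pm1\}^d$ we repeatedly use
\begin{equation}\label{eq:cosh}
\E e^{\langle z,y\rangle}=\prod_l\cosh y_l\le e^{\|y\|_2^2/2}.
\end{equation}

\emph{Privacy.} Fix two inputs that differ in one record of client $i$, and drop the index $i$. Rounding is post-processing, so we may reveal this client's unrounded values. Let $\alpha=1+2\ln(1/\delta)/\epsilon$, so that $\alpha(\alpha-1)\rho=\ln(1/\delta)$.

Fix the transcript before a query. The two values of the clipped mean differ by a vector $y$ with $\|y\|_2\le2C/m$. Therefore
\[
\chi:=\alpha(\alpha-1)\|y\|_2^2/\sigma^2\le\theta\ln(1/\delta)/b.
\]
The vectors $z_a$ and the messages of the other clients have the same conditional law under both inputs. Given the $z_a$, the likelihood ratio $R$ of the query is a ratio of Gaussian densities, and its $\alpha$-th moment under the second input is
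\[
\exp\Big(\frac{\alpha(\alpha-1)}{2\sigma^2}\sum_{a=1}^b\langle z_a,y\rangle^2\Big).
\]
If $b=d$, this equals $e^{b\chi/2}$. If $b<d$, then $b\ge2\theta\ln(1/\delta)$, so $\chi\le1/2$. With $\omega$ standard Gaussian, \eqref{eq:cosh} gives
\[
\E_ze^{\alpha(\alpha-1)\langle z,y\rangle^2/(2\sigma^2)}
=\E_\omega\E_ze^{\omega\sqrt{\alpha(\alpha-1)}\langle z,y\rangle/\sigma}
\le\E_\omega e^{\chi\omega^2/2}=(1-\chi)^{-1/2}\le e^{\chi}.
\]
In both cases $\E_{P'}[R^\alpha\mid\text{past}]\le e^{b\chi}\le\delta^{-\theta}$.

Each share is determined by the past. Hence the running product of $R^\alpha\delta^{\theta}$ over the queries is a supermartingale under $P'$, as in the R\'enyi filter of~\cite{FZ}. The shares sum to at most $1$, so
\[
\E_{P'}(dP/dP')^\alpha\le1/\delta=e^{(\alpha-1)\epsilon/2}.
\]
The conversion in Section~\ref{sec:pre} gives the level $\epsilon/2+\ln(1/\delta)/(\alpha-1)=\epsilon$.

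\emph{Accuracy.} Consider one client and one coordinate $l$. Write $\sigma Y_a=\langle z_a,g\rangle+n_a$. The rounding error is conditionally centered and lies in an interval of length $1$. Hoeffding's lemma thus gives $\E[e^{un_a}\mid z_a]\le\exp(\frac54\sigma^2u^2/2)$; that is, $n_a$ has variance proxy $\frac54\sigma^2$.

If $b<d$, then
\[
\sigma Y_az_{a,l}-g_l=\sum_{l'\ne l}z_{a,l}z_{a,l'}g_{l'}+z_{a,l}n_a.
\]
The products $z_{a,l}z_{a,l'}$, $l'\neq l$, are independent uniform signs, and $\|g\|_2\le C$. By~\eqref{eq:cosh}, the right side has variance proxy $C^2+\frac54\sigma^2$. Its average over $b\ge\theta m^2\rho$ independent measurements has proxy at most $6C^2/(\theta m^2\rho)$. If $b=d$, the error in coordinate $l$ is $n_l/\sqrt d$, with proxy $5C^2/(\theta m^2\rho)$. Combining the independent clients with weights $p_i$ gives the proxy $C^2\nu^2/\theta$.

\emph{Communication.} We have $b_i\le\min\{d,1+\theta M_i\}$. Split the clients into $\lceil U/N\rceil$ groups of size at most $N$. A group answers one query in at most $\min\{\lceil d/W\rceil,\lceil\theta M/W\rceil\}$ rounds. Summing both bounds over the queries proves the third claim. \hfill$\square$

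\subsection{The Threshold Test}\label{app:test}
Soft thresholding satisfies $\langle\widehat g,v\rangle=\|v\|_2^2+\lambda\|v\|_1$, while $\langle\xi,v\rangle\le\lambda\|v\|_1$. Hence
\[
\langle\nabla F(w),v\rangle\ge\|v\|_2^2-2h\|v\|_2.
\]
If $\|v\|_2\ge4h$, then $\langle\nabla F(w),v/\|v\|_2\rangle\ge2h$. By smoothness, the step changes $F$ by at most $-\frac{2h}L\cdot2h+\frac L2(\frac{2h}L)^2=-\frac{2h^2}L$.

If $\|v\|_2<4h$, write $\nabla F(w)=(v-e)+(\widehat g-v-\xi)$. The first part has Euclidean norm at most $6h$, and the second has $\ell_\infty$ norm at most $2\lambda$. The claim follows from~\eqref{eq:soft}. \hfill$\square$

\subsection{Convergence Analysis}\label{app:main}
The first line of the loop enforces the hypothesis of Lemma~\ref{lem:query} on every input. This proves the privacy and communication claims.

Given the past, a query at level $j$ has $\|\xi\|_\infty>\lambda_j$ with probability at most $2de^{-\Lambda}=\beta/K$. With probability at least $1-\beta$, every issued query therefore has $\|\xi\|_\infty\le\lambda_j$. We work on this event. By~\eqref{eq:bias}, Lemma~\ref{lem:test} applies to every test.

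\emph{The budget is never exceeded.} Call a maximal sequence of queries between two steps a scan. A scan that ends with a step at level $j$ has three properties:
\begin{itemize}
\item it lowers $F$ by at least $2h_j^2/L=2\Delta4^{-j}$;
\item its total share is $\sum_{j'=j}^J\theta_{j'}\le\frac234^{-j}$;
\item it contains $J-j+1\le K4^{-j}$ queries.
\end{itemize}
The total decrease is at most $\Delta$, so at any time the values $4^{-j}$ of the completed scans sum to at most $1/2$. These scans use a share of at most $1/3$ and at most $K/2$ queries. The current scan, even if it runs down to level $0$, uses a share of at most $2/3$ and at most $J+1\le K/2$ queries.

Thus the first line of the loop never stops the algorithm. It ends with a scan in which all $J+1$ tests fail at $\widehat w$. With $g=\nabla F(\widehat w)$ and $\mu_j=2\lambda_j$, Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:profile}
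\|\soft_{\mu_j}(g)\|_2\le6h_j,\qquad j=0,\dots,J.
\end{equation}
Since $F(\widehat w)\le F(w^0)$, smoothness also gives
\begin{equation}\label{eq:l2}
\|g\|_2^2\le2L(F(\widehat w)-\inf F)\le2h_0^2.
\end{equation}
By~\eqref{eq:levels}, $\mu_j=4\nu\sqrt{L\Delta\Lambda}\,(G/h_j)^{\kappa'}$, which increases with $j$. Because $\kappa'(r-2)=2$,
\begin{equation}\label{eq:invariant}
\mu_j^{r-2}h_j^2=\Xi^r\qquad\text{for every }j.
\end{equation}
This identity is the reason for the exponent $r$.

\emph{Proof of~\eqref{eq:main}.} Write $g=\soft_{\mu_J}(g)+y$, so that $|y_l|=\min\{|g_l|,\mu_J\}$. By~\eqref{eq:profile}, the first part has $\ell_r$ norm at most $6h_J=6\sqrt{L\Delta/K}$. To bound $\sum_l|y_l|^r$, we split the coordinates into classes and use $2^{r-2}\le4$ together with~\eqref{eq:invariant}.
\begin{itemize}
\item Coordinates with $|g_l|\le2\mu_0$ contribute at most $(2\mu_0)^{r-2}\cdot2h_0^2\le8\,\Xi^r$, by~\eqref{eq:l2}.
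\item For $0\le j<J$, coordinates with $2\mu_j<|g_l|\le2\mu_{j+1}$ satisfy $|g_l|\le2(|g_l|-\mu_j)$. By~\eqref{eq:profile}, their squares sum to at most $144h_j^2=576h_{j+1}^2$. They contribute at most $(2\mu_{j+1})^{r-2}\cdot576h_{j+1}^2\le2304\,\Xi^r$.
\item Coordinates with $|g_l|>2\mu_J$ satisfy $|y_l|=\mu_J\le|g_l|-\mu_J$. They contribute at most $\mu_J^{r-2}\cdot36h_J^2=36\,\Xi^r$.
\end{itemize}
Hence $\|y\|_r^r\le2348J\,\Xi^r$. Since $r\ge3$ and $2348<14^3$, we obtain~\eqref{eq:main}.

\emph{Proof of~\eqref{eq:topk}.} Let $h_*=k^{1/2-1/r}\Xi$. If $h_*>h_0$, the claim follows from~\eqref{eq:l2}. Otherwise take the largest $j\le J$ with $h_j\ge h_*$. Then $h_j\le\max\{h_J,2h_*\}$. Moreover, \eqref{eq:invariant} gives $\mu_j^{r-2}\le\Xi^r/h_*^2=(\Xi k^{-1/r})^{r-2}$, that is, $\sqrt k\mu_j\le h_*$. By~\eqref{eq:soft} and~\eqref{eq:profile}, $\|g\|_{[k]}\le6h_j+h_*\le6h_J+13h_*$. \hfill$\square$

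\subsection{Variance Reduction}\label{app:vr}
There are at most $\lceil K/P\rceil\le2K/P$ queries of the first kind in~\eqref{eq:spider}, and at most $K$ queries overall. Each kind thus uses a share of at most $1/2$, and Lemma~\ref{lem:query} applies.

Consecutive models are at distance $2h/L$, so gradient differences are never clipped and they telescope. Therefore $\widehat g^t=\nabla F(w^t)+e^t+\xi^t$. Here $e^t$ is the clipping bias of the query at time $t_0=P\lfloor t/P\rfloor$, so $\|e^t\|_2\le h$, and $\xi^t$ is the sum of the query errors at times $t_0,\dots,t$. Define the error of an unissued query to be zero. By Lemma~\ref{lem:query} and successive conditioning, each coordinate of $\xi^t$ has variance proxy
\[
\nu^2\Big(\frac{4KC^2}{P}+8Kh^2(P-1)\Big)\le4\nu^2(C^2+3KCh)=\frac{\lambda^2}{2\Lambda},
\]
where we used $1/P\le1/K+h/C$ and $P-1\le C/h$. With probability at least $1-\beta$, we have $\|\xi^t\|_\infty\le\lambda$ for all $t<K$.

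On this event, each step lowers $F$ by at least $2h^2/L$. There are at most $K/2$ steps, so some test fails. Lemma~\ref{lem:test} and~\eqref{eq:soft} give $\|\nabla F(\widehat w)\|_{[k]}\le6h+2\sqrt k\lambda$.

For $\kappa=\infty$ we have $C=G$ and $Kh\le2L\Delta/h$, so $\sqrt k\lambda=O\big(\nu\sqrt{k\Lambda}\,(G+\sqrt{GL\Delta/h})\big)$. This proves~\eqref{eq:vr} when $h=(GL\Delta k\nu^2)^{1/3}$. When $h=\sqrt{L\Delta}$ is the smaller value, \eqref{eq:vr} follows from $\|\nabla F(\widehat w)\|_2^2\le2L\Delta$. \hfill$\square$

\subsection{Random Masks in High Dimension}\label{app:prop}
Let $w_-=(w_2,\dots,w_d)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\min\{1,\max\{u,0\}\}$, and give every record the loss
\[
f(w)=\psi\Big(1+\sqrt{1+\|w_-\|_2^2}-w_1\Big).
\]
The inner function has gradient norm at most $\sqrt2$ and Hessian norm at most $1$. Hence $G=\sqrt2$ and $L=3$ are valid, and $f(0)-\inf f=3/2$. Whenever $\|w_-\|_2\ge w_1$, we have $\partial f/\partial w_1=-1$.

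Fix $t$ and condition on the schedule. Index the at most $NT$ uploads before round $t$ by $a$, with weights $p_a$ and rates $s_a$. If there are none, then $w^t=0$ and the claim holds. Otherwise write $w^t=y+Z$, where $y$ collects the clipped gradients and $Z$ collects the masked noise. Then $\|y\|_2\le\eta\tau C\sum_ap_a\sqrt{s_a}$.

The coordinates of $Z$ are independent and identically distributed. Given the masks, $Z_l$ is centered Gaussian. Its variance $V_l$ is the sum of $c_a=\tau\eta^2\widehat\sigma^2C^2p_a^2s_a/n_b^2$ over the uploads that retain coordinate $l$. Put $v=\E V_l=\sum_ac_as_a$. Then $V_l\le\sum_ac_a\le v/s^{\rm th}$, so $\E Z_l^4=3\E V_l^2\le3v^2/s^{\rm th}$. The inequalities of Chebyshev and Markov give
\[
\Pr\Big[\|Z_-\|_2^2<\frac{(d-1)v}2\Big]\le\frac{12}{(d-1)s^{\rm th}},\qquad
\Pr\Big[Z_1^2>\frac{(d-1)v}8\Big]\le\frac8{d-1}.
\]
By~\eqref{eq:larged}, with probability at least $0.9$ we have $\|Z_-\|_2-|Z_1|\ge\sqrt{(d-1)v/8}$. The Cauchy--Schwarz inequality and~\eqref{eq:larged} also give
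\[
\|y\|_2^2\le\frac{N\tau Tn_b^2}{\widehat\sigma^2}\sum_ac_a\le\frac{(d-1)v}{32}.
\]
On that event, $\|w_-^t\|_2-w_1^t\ge\|Z_-\|_2-|Z_1|-2\|y\|_2\ge0$. \hfill$\square$

\subsection{Lower Bounds}\label{app:lower}
We reduce stationarity to mean estimation, as in~\cite{Arora}. For the first part we then use the tracing method of~\cite{DSSUV}, in a form close to the federated score argument of~\cite{CCV}.

Each construction lives in a dimension $D\le d$, and the loss ignores the remaining coordinates. Take $w^0=0$ and, for records $x\in\R^D$,
\[
f(w;x)=H(w)-\langle x,w\rangle,\qquad H(w)=\max_{\|u\|_2\le\Gamma}\Big\{\langle u,w\rangle-\frac{\|u\|_2^2}{2L}\Big\}.
\]
The function $H$ is convex. Its gradient is the projection of $Lw$ onto the ball of radius $\Gamma$, so it is $L$-smooth.

The mean of all records will be $\Gamma\bar y/\sqrt D$ for some $\bar y\in[-1,1]^D$. Taking $u$ equal to this mean shows that $F\ge-\Gamma^2/(2L)\ge-\Delta$, while $F(0)=0$. Let $a=\nabla H(\widehat w)/\Gamma$. This is a function of the transcript $\Pi$ with $\|a\|_2\le1$, and $\nabla F(\widehat w)=\Gamma(a-\bar y/\sqrt D)$. In both parts we choose a random input for which
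\begin{equation}\label{eq:goal}
\E\|\bar y\|_2^2/D-\E\langle a,\bar y\rangle/\sqrt D\ge1/4.
\end{equation}
Since $\|\bar y\|_2\le\sqrt D$, the left side is at most $\E\|a-\bar y/\sqrt D\|_2$. This norm never exceeds $2$, so it is at least $1/8$ with probability at least $1/16$. The same then holds for some fixed input. On that event $\|\nabla F(\widehat w)\|_2\ge\Gamma/8$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\nabla F(\widehat w)\|_r\ge\tfrac18\,\Gamma\,D^{\frac1r-\frac12}.
\end{equation}

\emph{Part 1: the input.} Let $\gamma=(2\Gamma/G)^{\kappa'}\le1$, $n=\lceil\gamma m\rceil$ and $D=\lceil1300Un^2\epsilon^2\rceil$. Since $\gamma m\epsilon\ge1$, we have $n\le2\gamma m$ and $D\le c_1\gamma^2Um^2\epsilon^2$ with $c_1=5204$. Because $\gamma^{-(1-2/r)}=(G/(2\Gamma))^{2/r}$, the bound~\eqref{eq:holder} implies~\eqref{eq:lower}.

Draw $\vartheta$ uniformly from $[-1,1]^D$. Given $\vartheta$, draw independent vectors $y_{ij}\in\{\pm1\}^D$, for $i\le U$ and $j\le n$, with independent coordinates and mean $\vartheta$. Let $\bar y$ be their average. Client $i$ holds the $n$ records $m\Gamma y_{ij}/(n\sqrt D)$ and $m-n$ zero records. By Minkowski's inequality, the moment in Assumption~\ref{ass} is at most
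\[
\Gamma+\Gamma(m/n)^{1/\kappa'}\le2\Gamma\gamma^{-1/\kappa'}=G.
\]
Also $\E\|\bar y\|_2^2\ge\E\|\vartheta\|_2^2=D/3$. To prove~\eqref{eq:goal}, it remains to show that $\E\langle a,\bar y\rangle\le\sqrt D/12$.

\emph{Part 1: one client.} Condition on $\vartheta$. Define
\[
S_i=\sum_{j\le n}(y_{ij}-\vartheta),\qquad V_i(\Pi)=\E[S_i\mid\Pi],\qquad A_i=\E\|V_i(\Pi)\|_2^2,
\]
choosing a version of $V_i$ whose norm is at most $2n\sqrt D$ everywhere. Then $A_i=\sum_j\E X_j$, where $X_j=\langle V_i(\Pi),y_{ij}-\vartheta\rangle$.

Let $\Pi'$ be the transcript when $y_{ij}$ is replaced by an independent copy, and let $X_j'=\langle V_i(\Pi'),y_{ij}-\vartheta\rangle$. The transcript $\Pi'$ has the law of $\Pi$ and is independent of $y_{ij}$, whose covariance is at most the identity. Hence $\E X_j'=0$ and $\E(X_j')^2\le A_i$. The positive and negative parts of $X_j'$ therefore have a common mean, which is at most $\sqrt{A_i}/2$.

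Both $|X_j|$ and $|X_j'|$ are at most $4nD$. Apply privacy in both directions, conditionally on the two inputs, and integrate the tail probabilities. This yields
\[
\E(X_j)_+\le e^\epsilon\E(X_j')_++4nD\delta,\qquad \E(X_j)_-\ge e^{-\epsilon}\E(X_j')_--4nD\delta.
\]
Subtracting and summing over $j$ gives $A_i\le n\sinh(\epsilon)\sqrt{A_i}+8n^2D\delta$. The first term on the right is at most $\frac12n^2\sinh^2\epsilon+\frac12A_i$, and $\sinh^2\epsilon\le2\epsilon^2$ for $\epsilon\le1$. Thus
\begin{equation}\label{eq:Ai}
A_i\le n^2(2\epsilon^2+16D\delta).
\end{equation}

\emph{Part 1: all clients.} Still given $\vartheta$, the pairs formed by each client's data and private randomness are independent. They remain independent given $\Pi$. Indeed, given the earlier transcript, each message depends on at most one of these pairs, so conditioning on it preserves the product form of their law. For $i\ne i'$ it follows that $\E\langle V_i,V_{i'}\rangle=\E\langle S_i,S_{i'}\rangle=0$. With $S=\sum_iS_i=Un(\bar y-\vartheta)$, \eqref{eq:Ai} gives
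\[
\E\langle a,S\rangle=\E\Big\langle a,\sum_iV_i\Big\rangle\le\Big(\sum_iA_i\Big)^{1/2}\le\sqrt D\Big(\frac2{1300}+16\cdot10^{-5}\Big)^{1/2}\le\frac{\sqrt D}{18}.
\]
Now average over $\vartheta$. Under the uniform prior, the posterior mean of $\vartheta$ given the records is $Un\bar y/(Un+2)$. Hence the posterior mean of $S$ is $2Un\bar y/(Un+2)$. Given the records, $a$ is independent of $\vartheta$. Therefore
\[
\E\langle a,\bar y\rangle=\frac{Un+2}{2Un}\,\E\langle a,S\rangle\le\frac32\cdot\frac{\sqrt D}{18}=\frac{\sqrt D}{12},
\]
as required.

\emph{Part 2.} Let $D=6Q$, draw $\bar y$ uniformly from $\{\pm1\}^D$, and let every record equal $\Gamma\bar y/\sqrt D$. All record gradients have norm at most $2\Gamma\le G$. Given the public and server randomness, $a$ lies in a fixed set of at most $2^Q$ vectors of norm at most $1$. By~\eqref{eq:cosh} and the maximal inequality for sub-Gaussian variables,
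\[
\E\langle a,\bar y\rangle\le\sqrt{2Q\ln2}\le\sqrt D/2.
\]
Since $\|\bar y\|_2^2=D$, \eqref{eq:goal} holds, and~\eqref{eq:holder} gives the claim. \hfill$\square$

\end{document}
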